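# Least Squares over Cones without Head Approximations: A Characterization and Its Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Hegde, Jegelka, and Schmidt use approximate head and tail projections to solve least squares over a cone at any condition number $\kappa$, given restricted strong convexity on a Minkowski sum of $O(\kappa)$ cones. We study how far their assumption on the cone can be weakened. For a symmetric cone, stable least squares over all its Minkowski sums is tractable at every fixed $\kappa$ if and only if it is tractable for the identity design. Here the design must be smooth and strongly convex on a sum of polynomially many (in $\kappa$) copies of the cone. This polynomial cannot be made linear. For every rational $a\ge1$, we construct cones for which $\Theta(\kappa^a)$ copies suffice and, unless NP = RP, are necessary. These cones show that our general exponent is asymptotically optimal as the error constant for the identity design grows. If one-way functions exist, they can also be chosen so that every efficient head approximation has an output cone of nearly maximal Gaussian width.

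## 1 Introduction

Many estimators for structured signals solve a problem of the form

$$\min_{\theta\in C} f(\theta),\qquad f(\theta)=\tfrac12\|X\theta-y\|^2, \tag{1}$$

where $C\subseteq\mathbb R^d$ is a non-convex cone. Cohen, Hegde, Jegelka, and Schmidt [2] ask which constraint sets make (1) tractable, and they give a sufficient condition. If the cone has efficient *head* and *tail* approximations, their algorithm 2PHASE-PGD handles any restricted condition number $\kappa$. Strong convexity has to hold on a Minkowski sum of $O(\kappa)$ cones. We call the number of summands the *order* of such an assumption.

This leaves the converse open:

*Are approximate projections necessary, and what is lost without them?*

Any algorithm for (1) must handle the design $X=I$. We call an algorithm for this case a *denoiser* if it meets an error bound of the type in [2]. Our contributions are as follows.

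- For symmetric cones, denoisers for all Minkowski sums, with common constants, yield solvers for every fixed condition number. So this necessary condition is also sufficient.
- The resulting order is polynomial in $\kappa$, and smoothness is required at the same order. Unless NP = RP, both losses are unavoidable, and our exponent is asymptotically optimal (Table 1).
- If one-way functions exist, some cones of small Gaussian width are tractable at every fixed condition number, yet have no efficient head approximation with an output cone of comparable width.

| Algorithms available for the cone | Sufficient order | Worst-case lower bound (NP ≠ RP) |
|---|---|---|
| Head and tail approximations | $O(\kappa)$ [2] | not studied here |
| $(K,1)$-denoisers, $K\ge5$ | $O(\kappa^{(K+2)^2\ln3})$ | $\Omega(\kappa^a)$ for every $a<(K-4)^2\ln3$ |

Table 1: The order needed for efficient recovery. The parameter $K$ is the error constant in Definition 3. Hidden constants do not depend on $\kappa$.

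Our hard cones are built for this purpose. We claim no lower bound for standard models such as sparse vectors or low-rank matrices.

### 1.1 Related work

Head and tail approximations are due to Hegde, Indyk, and Schmidt [7], who also show that iterative thresholding can fail with a tail approximation alone. The paper [2] extends the framework to general cones and condition numbers, and we borrow its two-phase structure.

Several works turn a projection or denoiser into a recovery algorithm. Their guarantees require a sufficiently small condition number [1, 12] or concern i.i.d. Gaussian designs [10]. Theorem 4 allows any condition number and worst-case designs.

The closest hardness result we know is by Lin, Mirrokni, and Woodruff [8]. Under a Small-Set Expansion Hypothesis, they rule out a sparsity overhead of $O(\kappa^{1-\varepsilon})$ for approximating the sparse least squares objective. Their designs have full column rank, so noiseless recovery is easy on their instances. Our lower bounds concern other cones, are superlinear in $\kappa$, and hold for noiseless recovery with an unconstrained output.

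Our inner phase is a fully corrective greedy method, analyzed as in [11]. Its search over scales is the pigeonhole argument behind regularity lemmas in Hilbert space [9]. The hard cones use DeVore's polynomial dictionary [3] and list decoding [5]. The pseudorandomness argument follows the classical one for hardness of learning [4].

## 2 Results

Throughout, $C$ is a *symmetric* cone, i.e., it is closed under multiplication by all real numbers. We write $C_j=C+\dots+C$ for the $j$-fold Minkowski sum and $\|\cdot\|$ for the Euclidean or Frobenius norm. Let

$$\|g\|_{(j)}=\sup\{\langle g,u\rangle: u\in C_j,\ \|u\|\le1\}.$$

**Definition 1 (Conditioning).** *A matrix $X$ is $\kappa$-conditioned at order $m$ if $\|u\|^2\le\|Xu\|^2\le\kappa\|u\|^2$ for all $u\in C_m$.*

### 2.1 Solvers and denoisers

Let $K\ge1$ be real and $b\ge1$ an integer.

**Definition 2 (Solver).** *A $(K,b)$-solver for $C_s$ with condition number $\kappa$ and order $m$ receives $X$, $y$, a radius $R$, and a tolerance $\xi>0$. If $X$ is $\kappa$-conditioned at order $m$, it returns $\hat\theta\in C_{bs}$ such that*

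$$\|\hat\theta-\theta^\star\|\le\max\{K\|\nabla f(\theta^\star)\|_{(m)},\ \xi\}$$

*for all $\theta^\star\in C_s$ with $\|\theta^\star\|\le R$.*

**Definition 3 (Denoiser).** *A $(K,b)$-denoiser $D_j$ for $C_j$ receives $g$, $R$, and $\xi>0$. It returns $\hat\theta\in C_{bj}$ such that*

$$\|\hat\theta-\theta\|\le\max\{K\|g-\theta\|_{((b+1)j)},\ \xi\}$$

*for all $\theta\in C_j$ with $\|\theta\|\le R$.*

Definition 2 follows the error bound of [2, Theorem 5]. We read that bound without the square on its left side, which makes it scale-invariant. None of our proofs relies on that theorem. An exact projection onto $C_j$ is a $(2,1)$-denoiser, by the calculation in (7) below.

For a sequence of cones, an algorithm is *efficient* if it runs in time polynomial in the input size and $\log(R/\xi)$, and is correct for all sufficiently large members of the sequence. The parameters $K,b,s,j,m,\kappa$ are fixed. In Theorem 4 and Corollary 5 we count arithmetic operations. Theorems 6 and 7 concern Turing machines with rational inputs.

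### 2.2 Main results

**Theorem 4 (Denoisers suffice).** *Let*

$$\bar a=\frac{\ln(b+2)}{\ln(1+(K+1)^{-2})}\le(K+2)^2\ln(b+2),\qquad m=(b+1)^2\left\lceil\big(64K^2(K+1)^2\kappa\big)^{\bar a}\right\rceil s.$$

*Given $(K,b)$-denoisers for $C_1,\dots,C_m$, Algorithm 2 is an $(8K,b)$-solver for $C_s$ with condition number $\kappa$ and order $m$. For $R>\xi$ it runs $\lceil\log_2(R/\xi)\rceil$ rounds. Each round makes $O_K(\kappa\log(2\kappa))$ denoiser calls and solves $O_K(\kappa)$ least squares problems over subspaces.*

**Corollary 5 (Characterization).** *For a sequence of symmetric cones, the following are equivalent.*

1. *There are $K,b$ such that every $C_j$ has an efficient $(K,b)$-denoiser.*
2. *There are $K,b$ and an integer-valued function $\mu$ such that, for all $s$ and $\kappa$, the cone $C_s$ has an efficient $(K,b)$-solver with condition number $\kappa$ and order $\mu(\kappa)s$.*

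Theorem 4 gives one direction. For the other, take $X=I$ and replace $b$ by $\max\{b,\mu(1)\}$.

Our main result shows that Theorem 4 is close to the best possible. By *noiseless recovery* we mean the following task: given $X$ and $y=X\theta^\star$ with $\theta^\star\in C$, output some $\hat\theta\in\mathbb R^d$ satisfying $\|\hat\theta-\theta^\star\|\le\frac12\|\theta^\star\|$ with probability at least $2/3$.

**Theorem 6 (Lower bound).** *For every rational $a\ge1$, there is an explicit sequence of cones, each a finite union of subspaces, with the following properties.*

*(i) For all $b$ and $j$, the cone $C_j$ has an efficient $(K,b)$-denoiser with $K=\sqrt{a/\ln(b+2)}+4$.*

*(ii) For all $s$ and $\kappa$, the cone $C_s$ has an efficient $(O(\sqrt a),1)$-solver with condition number $\kappa$ and order $O_a(s\kappa^a)$.*

*(iii) Fix $\kappa\ge11$. Unless NP = RP, no randomized polynomial-time algorithm achieves noiseless recovery for all $X$ that are $\kappa$-conditioned at order $\lfloor(\kappa/11)^a\rfloor$.*

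*(iv) Fix any $j\le m$. The same hardness holds for the designs with $\|Xu\|^2\ge\|u\|^2$ on $C_m$ and $\|Xu\|^2\le21j^{1/a}\|u\|^2$ on $C_j$.*

By (ii) and (iii), these cones need order $\Theta(\kappa^a)$. By (i) and (iii), for $K\ge5$ no polynomial-time algorithm can lower the exponent in Theorem 4 below $(K-4)^2\ln(b+2)$, unless NP = RP. Our upper and lower bounds on the exponent are therefore both

$$\big(1+O(1/K)\big)\,K^2\ln(b+2).$$

We do not determine the exact exponent for a given $K$.

Part (iv) addresses the fact that [2] assumes smoothness only on the output cone of the head approximation. For our cones, smoothness at a fixed order does not suffice, however large the order of strong convexity is.

The framework of [2] allows an arbitrary output cone. A $(C,C_{\mathcal H},c_{\mathcal H})$-head approximation maps every $g$ to a unit vector $u\in C_{\mathcal H}$ with $\langle g,u\rangle\ge c_{\mathcal H}\|g\|_{(1)}$. A head approximation for a cone containing $C$, as required in [2], is in particular one for $C$. Our last result shows that this freedom does not help unless $C_{\mathcal H}$ is very large. Let $\omega(C)=\mathbb E\sup_{u\in C,\|u\|\le1}\langle\zeta,u\rangle$ be the Gaussian width, where $\zeta\sim\mathcal N(0,I_d)$.

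**Theorem 7 (Head approximations are not necessary).** *Assume that one-way functions exist, and let $0<\varepsilon<1$. The cones in Theorem 6 can be chosen so that $\omega(C_j)^2=O(d^\varepsilon)$ for every fixed $j$, while every polynomial-time $(C,C_{\mathcal H},c_{\mathcal H})$-head approximation with constant $c_{\mathcal H}>0$ has $\omega(C_{\mathcal H})^2=\Omega(d^{1-\varepsilon})$.*

## 3 Algorithm

A denoiser may return zero on a gradient that correlates with many parts of the cone at once. We therefore call it at geometrically increasing orders. Set

$$\beta=(K+1)^2,\quad\rho=1+1/\beta,\quad Q=32\beta K^2\kappa,\quad T=\lceil\log_\rho Q\rceil,\quad j_t=(b+2)^t(b+1)s.$$

Note that $j_t=j_0\rho^{t\bar a}$ and $\bar a\ge1$. All denoiser calls use tolerance $\xi/(32K^2)$.

**Algorithm 1** MULTISCALE$(\theta)$

1. Set $V\leftarrow\{0\}$, $w\leftarrow0$, and $\mathrm{cost}\leftarrow0$.
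2. While $\mathrm{cost}<Q$:
   - Set $g\leftarrow-\nabla f(\theta+w)$.
   - Compute $v_t\leftarrow D_{j_t}(g)$ for $0\le t<T$, with radius $\|g\|$.
   - Choose $t$ maximizing $\rho^{-t}\langle g,v_t\rangle^2/\|v_t\|^2$, where $0/0=0$.
   - Set $V\leftarrow V+\mathbb Rv_t$ and $\mathrm{cost}\leftarrow\mathrm{cost}+\rho^t$.
   - Set $w\leftarrow\arg\min_{w'\in V}f(\theta+w')$.
3. Return $w$.

**Algorithm 2** DENOISE-AND-DESCEND$(R,\xi)$

1. Set $\theta\leftarrow0$. If $R\le\xi$, return $\theta$.
2. Repeat $\lceil\log_2(R/\xi)\rceil$ times: $\theta\leftarrow D_s(\theta+\text{MULTISCALE}(\theta))$, with radius $R$.
3. Return $\theta$.

**Lemma 8 (A good scale).** *Suppose that $\|g\|_{(j_T)}^2<\rho^T\|g\|_{(j_0)}^2$ and that the denoisers have tolerance at most $\|g\|_{(j_0)}/2$. Then some $t<T$ satisfies*

$$\langle g,v_t\rangle^2/\|v_t\|^2\ge\rho^t\|g\|_{(j_0)}^2/\beta.$$

*Proof.* Let $F_t=\|g\|_{(j_t)}^2$, and let $t$ be the first index with $F_{t+1}\le\rho F_t$. Then $t<T$ and $F_t\ge\rho^tF_0$.

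Put $\Phi(u)=2\langle g,u\rangle-\|u\|^2$. Optimizing over scalings shows that $\sup_{C_j}\Phi=\|g\|_{(j)}^2$. Let $p$ be a point nearest to $g$ in the closure of $C_{j_t}$. Then $\|p\|\le\|g\|$, $\Phi(p)=F_t$, and

$$\Phi(p+u)=F_t+2\langle g-p,u\rangle-\|u\|^2. \tag{2}$$

Taking the supremum over $u\in C_{(b+1)j_t}$ gives

$$\|g-p\|_{((b+1)j_t)}^2\le F_{t+1}-F_t\le F_t/\beta=:\delta^2.$$

The denoiser's guarantee extends to $p$ by continuity, and its tolerance is at most $K\delta$. Hence $\|v_t-p\|\le K\delta$. Since $v_t-p$ lies in the closure of $C_{(b+1)j_t}$, equation (2) gives

$$\Phi(v_t)\ge(\beta-2K-K^2)\delta^2=\delta^2.$$

Thus $v_t\ne0$, and $\langle g,v_t\rangle^2/\|v_t\|^2\ge\Phi(v_t)\ge\rho^tF_0/\beta$. ∎

For the rest of this section, let $X$ be $\kappa$-conditioned at the order $m$ of Theorem 4. Fix $\theta^\star\in C_s$ with $\|\theta^\star\|\le R$ and an iterate $\theta\in C_{bs}$. Write

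$$\Delta=\theta^\star-\theta\in C_{j_0},\qquad\nu=\|\nabla f(\theta^\star)\|_{(m)},\qquad r=\max\{\|\Delta\|,8K\nu,\xi\}.$$

**Lemma 9 (Inner phase).** *The output of Algorithm 1 satisfies*

$$w-\Delta\in C_m\qquad\text{and}\qquad f(\theta+w)-f(\theta^\star)\le\tau:=r^2/(16K^2). \tag{3}$$

*Proof.* Let $t_1,t_2,\dots$ be the chosen scales. Each $\rho^{t_i}$ is less than $Q$, so $\sum_i\rho^{t_i}<2Q$. As $\bar a\ge1$,

$$\sum_i bj_{t_i}=bj_0\sum_i(\rho^{t_i})^{\bar a}\le bj_0(2Q)^{\bar a}\le m-j_0.$$

Hence $V\subseteq C_{m-j_0}$ and $w-\Delta\in C_m$ at all times. Also $j_T\le j_0(2Q)^{\bar a}\le m$.

The gap $E=f(\theta+w)-f(\theta^\star)$ never increases. Suppose that it exceeds $\tau$ at the end, and consider any iteration. Since $w$ is optimal in $V$, we have $g\perp V$. By convexity,

$$E\le\langle g,\Delta-w\rangle=\langle g,\Delta\rangle\le r\|g\|_{(j_0)}. \tag{4}$$

Next let $u=w-\Delta$. Then

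$$E=\tfrac12\|Xu\|^2+\langle\nabla f(\theta^\star),u\rangle\ge\tfrac12\|Xu\|^2-\nu\|Xu\|\ge\tfrac14\|Xu\|^2-\nu^2.$$

Since $\nu^2\le\tau/4<E/4$, we get $\|Xu\|^2\le5E$. The identity $g=-X^\top Xu-\nabla f(\theta^\star)$ now yields

$$\|g\|_{(m)}^2\le(\sqrt\kappa\|Xu\|+\nu)^2\le8\kappa E.$$

Together with (4), this shows that

$$\|g\|_{(j_T)}^2/\|g\|_{(j_0)}^2\le8\kappa r^2/E<128K^2\kappa\le Q\le\rho^T.$$

Inequality (4) also gives $\|g\|_{(j_0)}>\xi/(16K^2)$, so Lemma 8 applies. The chosen scale $t$ satisfies the conclusion of that lemma, because it maximizes the score. An exact line search along $v_t$ therefore shows that the next gap obeys

$$E'\le E-\frac{\rho^tE^2}{2\kappa\beta r^2},\qquad\text{and hence}\qquad\frac1{E'}\ge\frac1E+\frac{\rho^t}{2\kappa\beta r^2}.$$

Summing over all iterations, the final gap is at most $2\kappa\beta r^2/Q=\tau$, a contradiction. ∎

*Proof of Theorem 4.* We use only (3). Let $u=w-\Delta$. If $\|u\|>r/(2K)$, then $\nu<\|u\|/4$, and the gap is at least $\frac12\|u\|^2-\nu\|u\|>\frac14\|u\|^2>\tau$. So $\|u\|\le r/(2K)$.

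The input to $D_s$ is $\theta^\star+u$. The next iterate therefore lies in $C_{bs}$ and has error at most

$$\max\{K\|u\|,\ \xi/2\}\le\tfrac12\max\{\|\Delta\|,8K\nu,\xi\}.$$

The initial error is at most $R$, so the final error is at most $\max\{8K\nu,\xi\}$. Each inner phase has at most $\lceil Q\rceil$ iterations, with $T$ denoiser calls each. ∎

## 4 Lower bound

We spread an encoded SAT witness over the rows of a matrix, with slowly decaying weights. One summand of the cone can overwrite one row. After $j$ rows are overwritten, a constant fraction of the remaining energy still lies in $O(j)$ rows, and this permits denoising. On the other hand, a fraction of about $m^{-1/a}$ of the energy lies outside any $m$ rows. A design with condition number about $m^{1/a}$ can use this remainder to hide the witness.

The cones are indexed by an integer $N\to\infty$. We write $\approx$ for equality up to a factor $1+o(1)$, uniformly over vectors of any fixed order.

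### 4.1 Encoding witnesses

Call $(\varphi,\alpha)\in\{0,1\}^N\times\{0,1\}^N$ *valid* if $\varphi$ encodes, with padding, a number $k\le N$ and a CNF formula in $k$ variables, and $\alpha$ is a satisfying assignment padded with zeros.

Let $q$ be the power of 4 with $N^2\le q<4N^2$. Identify $N$-bit strings with polynomials of degree less than $N$ over $\mathbb F_q$ via their coefficients. The *codeword* $x(\varphi,\alpha)\in\mathbb R^{q^3}$ equals $q^{-1/2}$ on the points $(t,\varphi(t),\alpha(t))$, $t\in\mathbb F_q$, and is zero elsewhere. Let $\mathcal W$ be the set of codewords of valid pairs.

Codewords are unit vectors, and distinct ones have inner product in $[0,N/q]$. So for $z=\sum_{x\in J}c_xx$ with $J\subseteq\mathcal W$, $|J|\le j$, and large $N$,

$$\|z\|^2\approx\sum_xc_x^2\qquad\text{and}\qquad\sum_x|c_x|\le2\sqrt j\,\|z\|. \tag{5}$$

We use the Guruswami–Sudan theorem [5]: given $k$ distinct points in $\mathbb F_q^2$, one can list in time $\mathrm{poly}(k,q)$ all polynomials of degree less than $N$ that pass through more than $\sqrt{Nk}$ of them.

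**Lemma 10 (Decoding).** *Fix $\eta>0$ and $j$. For large $N$, the following can be done in polynomial time.*

*(a) Given $v\ne0$, list all $x\in\mathcal W$ with $|\langle v,x\rangle|\ge\eta\|v\|$.*

*(b) Given $\hat z$, list subsets $I\subseteq\mathcal W$ of size at most $j$ with the following property. For every linear combination $z$ of at most $j$ elements of $\mathcal W$, some listed $I$ satisfies $\mathrm{dist}(z,\mathrm{span}\,I)\le(1+\eta)\|\hat z-z\|$.*

*Proof.* (a) Let $P$ be the set of coordinates where $|v|\ge\eta\|v\|/(2\sqrt q)$, so that $|P|\le4q/\eta^2$. The other coordinates contribute at most $\eta\|v\|/2$ to $|\langle v,x\rangle|$. By Cauchy–Schwarz, every desired codeword has at least $\eta^2q/4$ support points in $P$. For large $N$, this exceeds $\sqrt{N|P|}$.

Apply [5] to the projections of $P$ onto coordinates $(1,2)$ and $(1,3)$. This gives lists containing $\varphi$ and $\alpha$. Test all pairs for validity and correlation.

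(b) Fix a small constant $\eta'>0$ and grow a tree of sets from the root $\emptyset$. At a node $I$ with $|I|<j$, let $v$ be the component of $\hat z$ orthogonal to $\mathrm{span}\,I$. If $v\ne0$, use (a) to create a child $I\cup\{x\}$ for every $x\in\mathcal W$ with $|\langle v,x\rangle|\ge\eta'\|v\|$. List all nodes. The depth is at most $j$, so this takes polynomial time.

Let $z\in\mathrm{span}\,J$ with $|J|\le j$, and let $I$ be a maximal node contained in $J$. If $I=J$, we are done. Otherwise $|\langle v,x\rangle|\le\eta'\|v\|$ for all $x\in J$.

Let $z^\perp\in\mathrm{span}\,J$ be the component of $z$ orthogonal to $\mathrm{span}\,I$. By (5), $|\langle v,z^\perp\rangle|\le2\sqrt j\,\eta'\|v\|\|z^\perp\|$. Hence

$$\|\hat z-z\|^2\ge\|v-z^\perp\|^2\ge(1-4j\eta'^2)\|z^\perp\|^2.$$

Choosing $\eta'$ small enough proves the claim. ∎

**Lemma 11 (Hiding one witness).** *Given $\varphi$, one can construct in polynomial time a rational matrix $A$ with the following property. If $\varphi$ has exactly one satisfying assignment $\alpha$, then $Ax(\varphi,\alpha)=(0,1)$, and $\|Az\|\approx\|z\|$ for all combinations $z$ of a fixed number of elements of $\mathcal W$.*

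*Proof.* Let $\Omega=\{(t,\varphi(t),t'):t,t'\in\mathbb F_q\}$ and

$$Az=\Big(z\cdot\mathbf 1_{\Omega^c},\ q^{-1/2}\sum_{p\in\Omega}z_p\Big).$$

The first claim is immediate. Every other $x\in\mathcal W$ belongs to a string $\varphi'\ne\varphi$, so it has fewer than $N$ support points in $\Omega$. Thus $\|Ax-(x,0)\|=o(1)$. The Gram matrix of $\{Ax:x\in\mathcal W\}$ is therefore entrywise within $o(1)$ of the identity. Now apply (5). ∎

### 4.2 The cones

Let $\gamma=1/a$ and $M=N$. Define a positive vector $h\in\mathbb R^{M+1}$ by

$$h_1^2=1,\qquad h_i^2=(i-1)^{-\gamma}-i^{-\gamma}\quad(2\le i\le M),\qquad h_{M+1}^2=M^{-\gamma}.$$

Then $h_1\ge\dots\ge h_M$, $\|h\|^2=2$, and $\sum_{i>j}h_i^2=j^{-\gamma}$ for $1\le j\le M$. To obtain rational data, we round these weights to $N$ significant bits. This changes the estimates below by factors $1+o(1)$, which our final constants absorb.

Let $D=q^c$ for a fixed integer $c\ge4$, and let $G:\{0,1\}^N\to\{\pm1\}^D$ be computable in polynomial time. The choice of $G$ matters only for Theorem 7. For $x=x(\varphi,\alpha)\in\mathcal W$, put

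$$\theta_x=\Big(hx^\top,\ \frac{G(\alpha)}{N\sqrt D}\Big)\in\mathbb R^{(M+1)\times q^3}\times\mathbb R^D.$$

Let $P_j$ be the set of pairs $(U,0)$ in which $U$ has at most $j$ nonzero rows, all among the first $M$. We define

$$C=P_1+\bigcup_{x\in\mathcal W}\mathbb R\theta_x.$$

An element of $C_j$ has the form $u=(U,0)+\sum_{x\in J}c_x\theta_x$, where $|J|\le j$ and $U$ is supported on a set of rows $S\subseteq[M]$ of size $j$. Its matrix part is $\bar u=U+hz^\top$ with $z=\sum_xc_xx$. We call $z$ the *code vector* of $u$. It equals the last row of $\bar u$ divided by $h_{M+1}$, so it is a linear function of $u$.

Writing $S^c=[M+1]\setminus S$, we have

$$\|h_{S^c}\|^2\ge j^{-\gamma},\qquad\|\bar u\|^2\ge j^{-\gamma}\|z\|^2,\qquad\|u\|\approx\|\bar u\|. \tag{6}$$

The first bound holds by monotonicity of the weights. The second follows by considering the rows outside $S$. For the third, (5) shows that the last $D$ coordinates of $u$ have norm at most $2\sqrt j\|z\|/N$.

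### 4.3 Proof of Theorem 6

**(i) Denoising.** Let $g$ be the input, with matrix rows $g_i$. For each $S\subseteq[M]$ of size $j$, let $S'$ consist of the $(b+1)j$ smallest indices outside $S$. Apply Lemma 10(b) to

$$\hat z_S=\|h_{S'}\|^{-2}\sum_{i\in S'}h_ig_i.$$

For each listed $I$, let $V_{S,I}\subseteq C_j$ be the span of $\{\theta_x:x\in I\}$ and all $(U,0)$ supported on the rows $S$. Return the point $\hat\theta$ nearest to $g$ in the union of these polynomially many subspaces.

Fix $\theta\in C_j$ with row set $S$ and code vector $z$. Put $e=g-\theta$ and $\nu=\|e\|_{((b+1)j)}$. Since $P_{(b+1)j}\subseteq C_{(b+1)j}$, the rows $S'$ of $e$ have total norm at most $\nu$. Hence $\|\hat z_S-z\|\le\nu/\|h_{S'}\|$, and the span of some listed $I$ contains a vector $z'$ with

$$\|z'-z\|\le(1+\eta)\nu/\|h_{S'}\|.$$

Let $\theta'\in V_{S,I}$ have code vector $z'$ and agree with $\theta$ on the rows $S$. By (6), $\|\theta'-\theta\|\approx\|h_{S^c}\|\,\|z'-z\|$.

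The rows $S'$ have at least the squared weight of the rows $j+1,\dots,(b+2)j$, which is $j^{-\gamma}(1-(b+2)^{-\gamma})$. The rows outside $S\cup S'$ have squared weight at most $j^{-\gamma}$, because $[j]\subseteq S\cup S'$. Using $1/(1-e^{-t})\le1+1/t$, we obtain

$$\frac{\|h_{S^c}\|^2}{\|h_{S'}\|^2}\le1+\frac1{1-(b+2)^{-\gamma}}\le2+\frac a{\ln(b+2)}.$$

For small $\eta$ and large $N$, it follows that $\|\theta'-\theta\|\le(\sqrt{a/\ln(b+2)}+2)\nu$.

Finally, $\|g-\hat\theta\|\le\|g-\theta'\|$ and $\hat\theta-\theta'\in C_{2j}$. Therefore

$$\|\hat\theta-\theta\|^2-\|\theta'-\theta\|^2\le2\langle e,\hat\theta-\theta'\rangle\le2\nu\big(\|\hat\theta-\theta\|+\|\theta'-\theta\|\big). \tag{7}$$

So $\|\hat\theta-\theta\|\le\|\theta'-\theta\|+2\nu\le K\nu$.

**(ii) A matching solver.** Take $b=1$ and the corresponding $K$ from (i). Let $k=\lceil2s(128K^2\kappa)^a\rceil$ and $m=k+4s$. Run Algorithm 2, but replace the inner phase by exact minimization of $f(\theta+w)$ over $w\in P_{k+2s}$. This set is a union of polynomially many subspaces. It suffices to verify (3), with $\Delta,\nu,r$ defined as in Section 3.

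Since $\Delta\in C_{2s}$, we have $w-\Delta\in C_m$. Write $\bar\Delta=U+hz^\top$ and let $\Delta'=(U+h_{[k]}z^\top,0)\in P_{k+2s}$, where $h_{[k]}$ keeps the first $k$ entries of $h$. By (6), for large $N$,

$$\|\Delta'-\Delta\|^2\le2k^{-\gamma}\|z\|^2\le2(2s/k)^\gamma r^2\le\frac{r^2}{64K^2\kappa}.$$

As $w$ is at least as good as $\Delta'$,

$$f(\theta+w)-f(\theta^\star)\le\tfrac\kappa2\|\Delta'-\Delta\|^2+\nu\|\Delta'-\Delta\|\le\frac{r^2}{16K^2}.$$

To keep bit lengths polynomial, round each iterate within its subspace with error at most $\xi/10$. The error after a round is then at most $0.6r$, so twice as many rounds suffice.

**(iii) Hardness.** By Valiant and Vazirani [13], NP = RP if a randomized polynomial-time algorithm finds, with probability $2/3$, the satisfying assignment of every uniquely satisfiable CNF formula. Let $\varphi$ be such a formula and $x$ its unknown codeword. Set $\theta^\star=\theta_x$ and $m=\lfloor(\kappa/11)^a\rfloor$.

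Let $\Pi=I-hh^\top/\|h\|^2$, and let $A$ be the matrix from Lemma 11. Define the linear map

$$X_0u=\big(\Pi\bar u,\ m^{-\gamma/2}Az\big),$$

where $z$ is the last row of $\bar u$ divided by $h_{M+1}$, and $m^{-\gamma/2}$ is rounded like the weights. Since $\Pi h=0$ and $Ax=(0,1)$, we can compute $X_0\theta^\star$ without knowing $x$.

For $u\in C_m$, Lemma 11 gives

$$\|X_0u\|^2\approx\Psi:=\|\Pi\bar u\|^2+m^{-\gamma}\|z\|^2.$$

By (6), $\Psi\le2\|\bar u\|^2$. For a lower bound, write $\bar u=\Pi\bar u+hz'^\top$. Outside the row set $S$ of $u$, the rows of $\Pi\bar u$ equal $h_i(z-z')^\top$. Thus $\|\Pi\bar u\|^2\ge m^{-\gamma}\|z-z'\|^2$, and

$$\|z'\|^2\le2\|z-z'\|^2+2\|z\|^2\le2m^\gamma\Psi.$$

It follows that $\|\bar u\|^2=\|\Pi\bar u\|^2+2\|z'\|^2\le5m^\gamma\Psi$. The upper and lower bounds on $\|X_0u\|^2/\|u\|^2$ differ by a factor $(10+o(1))m^\gamma$, and $11m^\gamma\le\kappa$. So a fixed rational multiple $X$ of $X_0$ is $\kappa$-conditioned at order $m$.

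Run the supposed algorithm on $X$ and $y=X\theta^\star$. The first row of $\theta^\star$ is $x$, and $\|\theta^\star\|\approx\sqrt2$. On success, the first row $v$ of $\hat\theta$ satisfies $\|v-x\|\le3/4$. Hence $v\ne0$ and $\langle v,x\rangle\ge\|v\|/2$. Lemma 10(a) then finds $x$, and with it the satisfying assignment.

**(iv) Smoothness at low order.** Repeat the reduction with $X_0u=(\bar u-hz^\top,\ Az)$. Again $X_0\theta^\star$ is known. For $u\in C_m$ with $\bar u=U+hz^\top$, we have $\|X_0u\|^2\approx\|U\|^2+\|z\|^2$ and

$$\|\bar u\|^2\le(\|U\|+\sqrt2\|z\|)^2\le3(\|U\|^2+\|z\|^2).$$

If $u\in C_j$, then (6) gives $\|z\|\le j^{\gamma/2}\|\bar u\|$, and hence $\|U\|\le(1+\sqrt2)j^{\gamma/2}\|\bar u\|$. Since $3(1+(1+\sqrt2)^2)<21$, a rational multiple of $X_0$ meets both requirements. ∎

**Remark.** Denoisers for finitely many sums would not suffice in Corollary 5, unless NP = RP. Take $M$ to be a constant. The proof of (i) still applies for $j\le M/(b+2)$. But now $\|h_{S^c}\|^2\ge M^{-\gamma}$ for every $S\subseteq[M]$. The proof of (iii), with $M^\gamma$ in place of $m^\gamma$, then gives hardness at $\kappa=11M^\gamma$ for *every* fixed order.

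### 4.4 Proof of Theorem 7

Take $c=\lceil4/\varepsilon\rceil$, so that $d=\Theta(D)$. If one-way functions exist, there are pseudorandom generators of any polynomial stretch [6]. Let $G$ be one.

The cone $C_j$ is a union of $2^{O(jN)}$ subspaces of dimension $O(jq^3)$. Gaussian concentration and a union bound give $\omega(C_j)^2=O(jq^3+jN)=O(d^\varepsilon)$.

Given a head approximation, consider the following test of a string $\sigma\in\{\pm1\}^D$. Run the approximation on $g=(0,\sigma)$, and accept if its output $u$ satisfies

$$\langle g,u\rangle\ge c_{\mathcal H}\sqrt D/(2N).$$

Every $\alpha$ forms a valid pair with the formula in $N$ variables that has no clauses. If $\sigma=G(\alpha)$, the corresponding atom has $\langle g,\theta_x\rangle=\sqrt D/N$ and $\|\theta_x\|\le2$, so the test accepts.

By pseudorandomness, the test also accepts a uniform $\sigma$ with probability at least $1/2$ for large $N$. The output always lies in $C_{\mathcal H}$, so

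$$\mathbb E_\sigma\sup_{u\in C_{\mathcal H},\,\|u\|\le1}\langle(0,\sigma),u\rangle\ge c_{\mathcal H}\sqrt D/(4N).$$

Conditioned on the signs $\sigma$ of its last $D$ coordinates, a standard Gaussian vector has mean $\sqrt{2/\pi}\,(0,\sigma)$. Jensen's inequality now gives $\omega(C_{\mathcal H})^2=\Omega(D/N^2)=\Omega(d^{1-\varepsilon})$. ∎

## References

[1] Thomas Blumensath. Sampling and reconstructing signals from a union of linear subspaces. *IEEE Transactions on Information Theory*, 2011.

[2] Michael B. Cohen, Chinmay Hegde, Stefanie Jegelka, and Ludwig Schmidt. Efficiently optimizing over (non-convex) cones via approximate projections. In *NIPS Workshop on Optimization for Machine Learning*, 2017.

[3] Ronald A. DeVore. Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 2007.

[4] Oded Goldreich, Shafi Goldwasser, and Silvio Micali. How to construct random functions. *Journal of the ACM*, 1986.

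[5] Venkatesan Guruswami and Madhu Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory*, 1999.

[6] Johan Håstad, Russell Impagliazzo, Leonid A. Levin, and Michael Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.

[7] Chinmay Hegde, Piotr Indyk, and Ludwig Schmidt. Approximation algorithms for model-based compressive sensing. *IEEE Transactions on Information Theory*, 2015.

[8] Honghao Lin, Vahab Mirrokni, and David P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[9] László Lovász and Balázs Szegedy. Szemerédi's lemma for the analyst. *Geometric and Functional Analysis*, 2007.

[10] Christopher A. Metzler, Arian Maleki, and Richard G. Baraniuk. From denoising to compressed sensing. *IEEE Transactions on Information Theory*, 2016.

[11] Shai Shalev-Shwartz, Nathan Srebro, and Tong Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 2010.

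[12] Yann Traonmilin, Jean-François Aujol, and Antoine Guennec. Towards optimal algorithms for the recovery of low-dimensional models with linear rates. arXiv:2410.06607, 2024.

[13] Leslie G. Valiant and Vijay V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.
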